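\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\sk}[1]{\lfloor #1\rfloor}
\newcommand{\Ob}{\mathcal{O}}

\title{Generic Observability of Self-Calibrating\\
Visual-Inertial Navigation: A Short Proof by Test Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the observability theorem of Yang,
Geneva, Zuo and Huang for linearized monocular visual-inertial navigation
systems (VINS). The theorem says that, under fully excited motion, only global
yaw and translation are unobservable, even when the IMU intrinsics, camera
intrinsics, extrinsics, time offset and rolling-shutter readout time are all
unknown. We use their model: one point feature, piecewise-constant inertial
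inputs, and a pinhole camera with radial-tangential distortion. Full excitation
is not formally defined there, and we take it to mean generic motion. For every
invertible calibration, every initial state and every prescribed schedule of at
least $378$ images, we prove that the null space has dimension exactly four for
all inputs outside a closed set of measure zero, provided the feature has
nonzero depth in each image. The proof exposes the errors one group at a time
with elementary test motions. It needs no explicit observability matrix, no Lie
derivatives, no computer algebra and no earlier observability result.
\end{abstract}

\section{Introduction}

A visual-inertial navigation system (VINS) estimates motion from a camera and an
inertial measurement unit (IMU). When the sensors are inexpensive, their
calibration is often estimated along with the motion, and one must know whether
the data determine it. The main theoretical result of \citet[Lemma~1]{Yang2022}
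is that they do. With $46$ bias and calibration parameters in the state, and
under fully excited motion, the observability matrix has only the four null
directions of global yaw and translation.

That these four directions are null is easy to check. The difficulty is to
exclude every other combination of the $58$ error coordinates. We do this
without computing the matrix. We ask which errors are invisible under
\emph{every} motion, which leaves us free to use very simple motions. A standard
argument then passes from these test motions to almost all motions. The
contributions are as follows:
\begin{itemize}
\item We give a self-contained proof of the theorem for the original
discrete-time model, with one feature and radial-tangential distortion. Its main
calculation is one formula for the error under pure translation.
\item We make the hypothesis precise. The conclusion holds for almost every input
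sequence on any prescribed schedule of at least $378$ images. Calibration values
need not be generic, so ideal sensors and zero distortion are included.
\item The same proof covers all IMU models of \citet{Yang2022} except their
deliberately redundant one.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:sensing}
and~\ref{sec:system} give the models and their linearization.
Section~\ref{sec:obs} states the results, and Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss their scope. The two appendices contain the
main proof.

\section{Related Works}\label{sec:related}

\subsection{Observability of VINS}

The unobservable directions of VINS with known calibration were studied by
\citet{Martinelli2012} and \citet{Hesch2014}. \citet{Li2024} gives a
Lie-derivative proof by hand that uses two features. Our body-frame coordinates,
which remove yaw and translation, are standard in this literature.
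\citet{Kelly2011} treat the IMU-camera transformation, while \citet{Li2014} and
\citet{Kelly2026} treat time offsets.

\subsection{Full Self-Calibration}

The closest work is \citet{Yang2022}; our references are to the arXiv version.
Its proof derives thirteen blocks of the observability matrix and quotes the null
space of ordinary VINS. It then argues that each group of calibration columns can
have full rank, and infers the rank of the whole matrix. This last inference
requires the column spaces of the groups to be independent, which is supported
there by simulation but not proved. The redundant model \textit{imu5} of that
paper shows that such independence can fail. Our proof includes this step.

\citet{Huai2022a} obtain observability of full self-calibration under general
motion from the continuous-time equations. We rely here on the account of that
work in \citet{Huai2022b}, who carry out related Lie-derivative rank tests by
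symbolic computation. The latter authors also remark that it is very difficult
to find all null directions of a linearized model by hand.

\subsection{Universal Inputs}

The passage from separate experiments to one generic experiment is the classical
idea of a universal input \citep{Sontag1979,Sussmann1979}. Appendix~A is an
elementary linear version of it, proved in full. What we add is the choice and
analysis of the test motions in Appendix~B.

\section{Sensing Models}\label{sec:sensing}

We write $\sk{w}$ for the matrix of $w\times(\cdot)$, and $\delta$ for a
first-order error. Noise is set to zero.

\subsection{IMU Intrinsic Model}

The specific force $a$ and angular velocity $\omega$ are obtained from the raw
readings $a_m,\omega_m$ by
\begin{equation}\label{eq:imu}
a=R_aD_a(a_m-b_a),\qquad \omega=D_w(\omega_m-T_ga-b_g).
\end{equation}
Here $D_a,D_w$ are invertible and upper triangular, $R_a\in SO(3)$, $T_g$ is any
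$3\times3$ matrix, and $b_a,b_g$ are biases. This is the model \textit{imu22}
analyzed by \citet{Yang2022}. With the biases it has $30$ parameters. The
readings and the inputs $(\omega,a)$ are related by an affine bijection, so we
may prescribe either.

\subsection{Camera Model}

Let $x$ be the feature and $c$ the camera center, both in the IMU frame, and let
$C$ be the rotation from the IMU frame to the camera frame. Put
\[
r=x-c,\qquad y=Cr,\qquad n=\pi(y)=(y_1,y_2)/y_3 .
\]
We call $y_3$ the depth. The measured pixel is
\begin{equation}\label{eq:cam}
z=Fd(n)+z_0,\qquad
d(n)=n+\bigl(|n|^2\rho+2(\rho\cdot n)n\bigr)+k_1|n|^2n+k_2|n|^4n ,
\end{equation}
where $F=\operatorname{diag}(f_u,f_v)$ is invertible, $z_0$ is the principal
point, and $\rho=(p_2,p_1)$ holds the tangential coefficients. A pixel in row
$m=z_2$ of $M$ rows is exposed $t_d+(m/M)t_r$ after the image timestamp, where
$t_d$ is the time offset and $t_r$ the readout time. The intrinsics,
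$(C,c)$, $t_d$ and $t_r$ make $16$ parameters.

\section{System Models}\label{sec:system}

The state consists of the global-to-IMU rotation $R$, the position $p$, the
velocity $v$, the $46$ constant parameters above, and the fixed feature $p_f$.
Its dimension is $58$. With known gravity $g\ne0$,
\[
\dot R=-\sk{\omega}R,\qquad \dot p=v,\qquad \dot v=R^\top a-g .
\]
Fix times $t_0<t_1<\dots<t_K$, and divide each $[t_k,t_{k+1})$ into one or more
IMU intervals on which the input is constant. Images are taken at
$t_0,\dots,t_{K-1}$. A subscript $k$ denotes the value at $t_k$; for an input,
this is its value on the IMU interval that starts at $t_k$.

As in \citet{Yang2022}, the observability matrix $\Ob$ is the stack of the blocks
$H_k\Phi_{k,0}$ for $0\le k<K$. Here $H_k$ is the pixel Jacobian at $t_k$, and
$\Phi_{k,0}$ is the product of the one-step transition matrices. Thus
$\Phi_{k,0}$ is the derivative of the state at $t_k$ with respect to the initial
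state, with the raw readings held fixed. All Jacobians are evaluated along one
trajectory, and the times $t_k$ are treated as given. The matrix is defined when
all depths are nonzero.

\subsection{Linearized System Model}

The body-frame quantities $x=R(p_f-p)$, $u=Rv$ and $\gamma=Rg$ satisfy
\begin{equation}\label{eq:body}
\dot x=-\omega\times x-u,\qquad
\dot u=-\omega\times u+a-\gamma,\qquad
\dot\gamma=-\omega\times\gamma .
\end{equation}
Their errors therefore satisfy
\begin{equation}\label{eq:err}
\begin{aligned}
\delta\dot x&=-\omega\times\delta x-\delta\omega\times x-\delta u,\\
\delta\dot u&=-\omega\times\delta u-\delta\omega\times u+\delta a-\delta\gamma,\\
\delta\dot\gamma&=-\omega\times\delta\gamma-\delta\omega\times\gamma .
\end{aligned}
\end{equation}
Put $S=R_aD_a$. Differentiating \eqref{eq:imu} gives
\begin{equation}\label{eq:affine}
\delta\omega=A\omega+Ba+\alpha,\qquad \delta a=Ea+\beta,
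\end{equation}
with the constant coefficients
\begin{gather*}
A=\delta D_w\,D_w^{-1},\qquad E=\delta S\,S^{-1},\qquad \beta=-S\,\delta b_a,\\
B=-D_w(\delta T_g+T_gE),\qquad \alpha=-D_w(\delta b_g+T_g\beta).
\end{gather*}
Note that $A$ is upper triangular. If $A,B,E,\alpha,\beta$ all vanish, then so do
all $30$ IMU parameter errors. The only point to check is that $\delta S=0$
forces $\delta R_a=\delta D_a=0$. This holds because
$R_a^\top\delta R_a=-\delta D_a\,D_a^{-1}$ is then both skew and triangular.

We call $(\delta x,\delta u,\delta\gamma)$, together with the $46$ parameter
errors, the \emph{reduced error}. With $\delta R=-\sk{\delta\theta}R$ we have
\[
\delta\gamma=\gamma\times\delta\theta,\qquad
\delta u=u\times\delta\theta+R\,\delta v,\qquad
\delta x=x\times\delta\theta+R(\delta p_f-\delta p).
\]
These vanish exactly when, for some scalar $s$, we have $\delta\theta=sRg$,
$\delta v=s\,g\times v$ and $\delta p_f-\delta p=s\,g\times(p_f-p)$. So the map
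from full to reduced errors at $t_0$ has as its kernel the column space of
\begin{equation}\label{eq:N}
N=\begin{bmatrix}
R_0g&0_3\\ -\sk{p_0}g&I_3\\ -\sk{v_0}g&0_3\\
0_{46\times1}&0_{46\times3}\\ -\sk{p_f}g&I_3
\end{bmatrix}.
\end{equation}
Its image is the $54$-dimensional space $X$ of reduced errors with
$\gamma\cdot\delta\gamma=0$. The linear equations \eqref{eq:err} preserve this
constraint, and they carry a nonzero reduced error to a nonzero one.

\subsection{Linearized Measurement Model}

Write $\delta C=\sk{\psi}C$, and let $\delta d$ be the change of the polynomial
$d$ caused by $\delta\rho,\delta k_1,\delta k_2$. By the chain rule, the residual
produced by $H_k$ is the value at $t_k$ of
\begin{equation}\label{eq:res}
\delta z=J(r)\bigl(\delta x-\delta c+\tau(r)(x\times\omega-u)\bigr)+\eta(r),
\end{equation}
where
\begin{align*}
J(r)&=F\,d'(n)\,\pi'(y)\,C,\qquad\quad \tau(r)=\delta t_d+(m/M)\,\delta t_r,\\
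\eta(r)&=F\,d'(n)\,\pi'(y)(\psi\times y)+\delta F\,d(n)+F\,\delta d(n)+\delta z_0 .
\end{align*}
Equations \eqref{eq:err} and \eqref{eq:res} involve only the reduced error. Hence
$\Ob N=0$ for every motion, and $\Ob$ induces a linear map on $X$.

Let $\Omega$ be the set of $r$ with $y_3>0$ and $\det d'(n)\neq0$. It is an open
cone, and it is nonempty because $d'(0)=I_2$. For $r\in\Omega$ and $\lambda>0$,
\begin{equation}\label{eq:cone}
\ker J(r)=\mathbb{R}r,\qquad J(\lambda r)=J(r)/\lambda,\qquad
\eta(\lambda r)=\eta(r).
\end{equation}

\section{Observability Analysis}\label{sec:obs}

We can now state Lemma~1 of \citet{Yang2022}, with full excitation read as
generic motion.

\begin{thm}\label{thm:main}
Consider the model of Sections~\ref{sec:sensing} and~\ref{sec:system}. Fix any
parameter values with $D_a,D_w,F$ invertible, any initial state, and any image
and IMU times with $K\ge378$. There is a closed set $Z$ of Lebesgue measure zero
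in the space of input sequences with the following property. For every input
outside $Z$ for which the feature has nonzero depth in all images,
\[
\ker\Ob=\operatorname{span}N .
\]
Thus there are exactly four unobservable directions, global yaw and global
translation, and all calibration parameters are observable.
\end{thm}
\begin{proof}
See Appendix~A.
\end{proof}

The theorem rests on the following lemma, which says that no error can hide from
every motion.

\begin{lem}\label{lem:test}
Fix any parameter values as above, any state at $t_0$, any times
$t_0<\dots<t_7$, and a reduced error $\xi\in X$. Suppose that, for every input
that is constant on each $[t_k,t_{k+1})$, we have $\delta z_k=0$ whenever
$1\le k\le6$ and $r_k\in\Omega$. Then $\xi=0$.
\end{lem}
\begin{proof}
See Appendix~B.
\end{proof}

Two extensions come at no extra cost.

\begin{proposition}
Theorem~\ref{thm:main} also holds for every IMU model in Table~1 of
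\citet{Yang2022} other than \textit{imu5}. It remains true if further features
are added, each observed at points of $\Omega$ along two rays that are not
parallel in the global frame. In each case $N$ is resized accordingly.
\end{proposition}
\begin{proof}
Each model has the form $a=S(a_m-b_a)$, $\omega=W(\omega_m-T_ga-b_g)$ with $S,W$
invertible. So \eqref{eq:affine} holds with $W$ in place of $D_w$, and its
coefficients determine the parameter errors as before. Also $\dim X\le54$. The
triangularity of $A$ is used only in Step~4 of Appendix~B, to pass from
``$A=E$ is skew'' to $A=E=0$. In each model except \textit{imu5}, one of $S,W$ is
triangular or known, which gives the same conclusion.

With further features, extend $N$ by one block row $[-\sk{p_f}g\;\;I_3]$ for
each; its columns are still null. By the theorem, any null vector differs from a
combination of these columns by one that moves only the added features. By
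\eqref{eq:cone}, each such displacement is parallel to two nonparallel rays, so
it is zero.
\end{proof}

\section{Discussion: Which Motions Are Fully Excited?}\label{sec:discussion}

The proof in \citet{Yang2022} appeals to general or random motions, and
Theorem~\ref{thm:main} is the precise form of that hypothesis. Inputs drawn from
any probability density avoid $Z$ almost surely. Any motion that keeps the
feature strictly inside the field of view can be moved out of $Z$ by an
arbitrarily small change of its inputs, and it then stays out under all
sufficiently small changes. The test motions need not be physically reasonable,
because they serve only to show that one analytic function is nonzero.

It would not be enough to require that the platform move about every axis. A
platform can tumble and vary its distance from the feature while keeping the
feature at one pixel. The eight columns of $\Ob$ for the camera intrinsics then
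repeat a single $2\times8$ block, which gives at least six further null
directions.

\section{Conclusions and Future Work}\label{sec:conclusion}

We have proved that linearized VINS with full self-calibration and
radial-tangential distortion has exactly four unobservable directions for almost
every motion, given at least $378$ images of one feature. This bound is crude,
since counting rows only shows that $27$ images are necessary. Finding the
shortest sufficient track, describing the exceptional set, and treating
equidistant distortion are left for future work.

\section*{Appendix A: Proof of Theorem~\ref{thm:main}}

We must show that the map induced by $\Ob$ on $X$ is injective for almost every
input. Multiply its $k$-th block by the eleventh power of the depth at $t_k$.
This clears the denominators in \eqref{eq:res}, and it does not change the kernel
when the depths are nonzero. The result is a $2K\times54$ matrix $\widehat\Ob$
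defined for all inputs. Its entries are real-analytic in the inputs, because
\eqref{eq:body} and \eqref{eq:err} are solved by a matrix exponential on each IMU
interval.

We construct one input for which $\widehat\Ob$ is injective. Suppose the input
has been chosen on $[t_0,t_{7i})$, and let $V_i\subseteq X$ be the kernel of the
first $7i$ blocks, with $V_0=X$. If $V_i$ contains some $\xi\ne0$, then $\xi$ is
still nonzero when propagated to $t_{7i}$. Lemma~\ref{lem:test}, started at
$t_{7i}$, gives an input on $[t_{7i},t_{7i+7})$ for which $\xi$ has a nonzero
residual at a point of $\Omega$. Hence $\dim V_{i+1}<\dim V_i$. The kernel is
therefore zero after at most $7\cdot54=378$ images, and we extend the input
arbitrarily.

Some $54\times54$ minor of $\widehat\Ob$ is thus a real-analytic function on the
input space that is not identically zero. The zero set of such a function on a
Euclidean space is closed and has measure zero \citep{Mityagin2020}. Take $Z$ to
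be this set. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:test}}

We use two observations throughout.
\begin{itemize}
\item[(i)] Where $\omega=0$, the vector $\gamma$ is constant and
$\ddot x=\gamma-a$. So if $\omega_{k-1}=0$, the choice of $a_{k-1}$ puts $r_k$ at
any point we like, whatever the earlier inputs were.
\item[(ii)] A vector annihilated by $J(r)$ for all $r\in\Omega$ is zero, by
\eqref{eq:cone}.
\end{itemize}

\subsection*{Step 1: Time offset and readout time}

Put $r_1$ at any $r\in\Omega$ with $x=r+c\ne0$, and vary $\omega_1$. This changes
neither the state nor the error at $t_1$, so \eqref{eq:res} gives
$\tau(r)J(r)(x\times\omega_1)=0$ for all $\omega_1$. The vectors
$x\times\omega_1$ fill a plane, whereas $\ker J(r)$ is a line. Thus $\tau(r)=0$.
The row $m$ is not constant on these $r$, since $J$ has rank two. Hence
$\delta t_d=\delta t_r=0$, and the hypothesis becomes
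\begin{equation}\label{eq:hyp}
J(r_k)(\delta x_k-\delta c)+\eta(r_k)=0\qquad(1\le k\le6,\ r_k\in\Omega).
\end{equation}

\subsection*{Step 2: Gravity sensitivity and gyroscope bias}

Let $\omega\equiv0$, take $t_0=0$, and put $\varphi(t)=\int_0^t(Ba+\alpha)$, so
that $\dot\varphi=\delta\omega$. By \eqref{eq:body} and \eqref{eq:err}, the
vector $\delta\gamma+\varphi\times\gamma$ is constant, and
\[
\tfrac{d}{dt}(\delta x+\varphi\times x)=-(\delta u+\varphi\times u),\qquad
\tfrac{d}{dt}(\delta u+\varphi\times u)=Ea+\beta+\varphi\times a-\delta\gamma_0 .
\]
Integrating twice and using $a=\gamma-\ddot x$, we obtain
\begin{equation}\label{eq:key}
\delta x(T)=P(T)+Ex(T)-\varphi(T)\times x(T)-\int_0^T(T-t)\,\varphi\times a\,dt,
\end{equation}
where the polynomial
\[
P(T)=(\delta x_0-Ex_0)-T(\delta u_0-Eu_0)
+\tfrac12T^2(\delta\gamma_0-E\gamma_0-\beta)
\]
does not depend on $a$.

Take $T=t_6$ and add a detour to the path. That is, replace $x$ by $x+s\zeta$,
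where $s\in\mathbb{R}$ and $\zeta$ is $C^1$ on $\mathbb{R}$, quadratic between
consecutive image times, and zero outside $[t_0,t_5]$. This replaces $a$ by the
admissible input $a-s\ddot\zeta$, and $\varphi$ by $\varphi-sB\dot\zeta$. The
values $x(T)$ and $\varphi(T)$ are unchanged, so $\delta x(T)$ changes by
\[
\Delta(s)=s\int(T-t)\bigl(\varphi\times\ddot\zeta+(B\dot\zeta)\times a\bigr)dt
-s^2\int(T-t)\,(B\dot\zeta)\times\ddot\zeta\,dt .
\]
Subtracting the two instances of \eqref{eq:hyp} gives $J(r_6)\Delta(s)=0$. But
$\Delta(s)$ does not depend on $a_5$, which can put $r_6$ anywhere in $\Omega$.
By (ii), $\Delta(s)=0$ for all $s$, so both integrals vanish.

We now choose three detours. Let $q_i$ be a quadratic B-spline with knots
$t_i,\dots,t_{i+3}$. It is $C^1$, quadratic between knots, positive on
$(t_i,t_{i+3})$ and zero elsewhere \citep{deBoor1978}. The supports of $q_0$ and
$q_2$ overlap in $[t_2,t_3]$, and we scale them so that $q_0=(t_3-t)^2$ and
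$q_2=(t-t_2)^2$ there.
\begin{itemize}
\item For $\zeta=q_0w$ with $w\in\mathbb{R}^3$, the second integral is
$\frac12\bigl(\int\dot q_0^2\bigr)(Bw)\times w$. So $Bw$ is parallel to $w$ for
all $w$, and $B=\mu I_3$ for some scalar $\mu$.
\item For $\zeta=q_0e_1+q_2e_2$, the product $\dot\zeta\times\ddot\zeta$ equals
$-4(t_3-t_2)e_3$ on $(t_2,t_3)$ and zero elsewhere. The second integral then
gives $\mu=0$.
\item Now $\varphi=t\alpha$. For $\zeta=q_0w$, two integrations by parts turn the
first integral into $-2\bigl(\int q_0\bigr)\alpha\times w$. So $\alpha=0$.
\end{itemize}
Hence $B=0$ and $\alpha=0$.

\subsection*{Step 3: The navigation errors}

Apply any inputs up to $t_j$, where $j\in\{0,1,2\}$, and set $\omega=0$
afterwards. Use \eqref{eq:key} with $t_j$ as the initial time. Since now
$\varphi=0$, it reads $\delta x=P+Ex$. By (i) and \eqref{eq:hyp}, for
$k=j+1,j+2,j+3$ and all $r\in\Omega$,
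\[
J(r)\bigl(P(t_k-t_j)+Ec-\delta c\bigr)+\bigl[J(r)Er+\eta(r)\bigr]=0 .
\]
Replacing $r$ by $2r$ halves the first term and leaves the bracket unchanged, by
\eqref{eq:cone}. So both vanish, and in particular
\begin{equation}\label{eq:eta}
J(r)Er+\eta(r)=0\qquad(r\in\Omega).
\end{equation}
By (ii), the quadratic $P$ takes the value $\delta c-Ec$ at three times, so it is
that constant. Reading off its coefficients, we get for every motion
\begin{equation}\label{eq:rigid}
\delta x_j=Er_j+\delta c,\qquad \delta u_j=Eu_j,\qquad
\delta\gamma_j=E\gamma_j+\beta\qquad(j=0,1,2).
\end{equation}

\subsection*{Step 4: The remaining IMU errors and the camera position}

The choice of $\omega_0$ puts $\gamma_1$ anywhere on the sphere of radius $|g|$.
Since $\gamma\cdot\delta\gamma=0$, we have $\gamma\cdot(E\gamma+\beta)=0$ on that
sphere. Its odd and even parts in $\gamma$ show that $\beta=0$ and that $E$ is
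skew, say $E=\sk{\nu}$.

By \eqref{eq:rigid}, the vector $\varepsilon=\delta\gamma-\nu\times\gamma$
vanishes at $t_1$ and $t_2$. By \eqref{eq:err} and the Jacobi identity,
\[
\dot\varepsilon=-\omega\times\varepsilon+\bigl((E-A)\omega\bigr)\times\gamma .
\]
Take $\omega_1=sw$ and differentiate $\varepsilon(t_2)=0$ at $s=0$. This gives
$\bigl((E-A)w\bigr)\times\gamma_1=0$ for all $w$ and all $\gamma_1$ on the
sphere, so $A=E$. Since $A$ is triangular and $E$ is skew, $A=E=0$. All IMU
parameter errors therefore vanish.

Now \eqref{eq:rigid} gives $\delta u_0=\delta\gamma_0=0$ and
$\delta x_0=\delta x_1=\delta c$. By \eqref{eq:err}, $\delta u$ and
$\delta\gamma$ remain zero, and
$\delta x_1=\exp\bigl(-(t_1-t_0)\sk{\omega_0}\bigr)\delta x_0$. So every rotation
fixes $\delta c$, and $\delta c=\delta x_0=0$.

\subsection*{Step 5: Camera rotation and intrinsics}

Since $E=0$, \eqref{eq:eta} says that $\eta=0$ on $\Omega$. Put
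$w=(\psi_2,-\psi_1)$ and $n^\perp=(-n_2,n_1)$. Then
$\pi'(y)(\psi\times y)=w+\psi_3n^\perp+(w\cdot n)n$, so
\begin{equation}\label{eq:poly}
d'(n)\bigl(w+\psi_3n^\perp+(w\cdot n)n\bigr)+F^{-1}\delta F\,d(n)
+\delta d(n)+F^{-1}\delta z_0=0 .
\end{equation}
This holds on an open set of $n$, so it is a polynomial identity. Let
$\ell\in\{1,2,3,5\}$ be the degree of $d$, and let subscripts denote homogeneous
parts. By Euler's identity, the part of \eqref{eq:poly} of degree $\ell+1$ is
\[
\ell\,(w\cdot n)\,d_\ell(n)+(\delta d)_{\ell+1}(n)=0 .
\]
This forces $w=0$ in each case:
\begin{itemize}
\item If $\ell=3$ or $5$, then $(\delta d)_{\ell+1}=0$, so $w=0$.
\item If $\ell=2$, then $\rho\neq0$. The dot product with $n^\perp$ gives
$(w\cdot n)(\rho\cdot n^\perp)=0$ identically, so $w=0$.
\item If $\ell=1$, the dot product with $n^\perp$ gives $\delta\rho=0$. Then
$(w\cdot n)n=0$, so $w=0$.
\end{itemize}
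The constant part of \eqref{eq:poly} now gives $\delta z_0=0$. The linear part is
$\psi_3n^\perp+F^{-1}\delta F\,n=0$. Here one map is skew and the other is
diagonal, so $\psi_3=0$ and $\delta F=0$. What remains is $\delta d=0$, that is,
$\delta\rho=0$ and $\delta k_1=\delta k_2=0$. Every component of $\xi$ has now
been shown to vanish. \qed

\end{document}
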